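\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Exact stability conditions for planar switched systems\\ with average dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planar switched system $\dot x=A_{\sigma(t)}x$, with $m$ Hurwitz modes, under signals of average dwell time $\tau\geq0$. For every $\tau$, the critical value included, we give coordinate-invariant necessary and sufficient conditions for the system to be stable, or asymptotically stable, for all chatter bounds. The case $m=2$, $\tau=0$ is the problem solved by Balde, Boscain and Mason. The conditions are read on a one-parameter family of explicit graphs with at most $m(m-1)$ vertices. For two modes that can be destabilized by switching, the critical average dwell time is the infimum of an elementary function of one variable. For modes that need not be Hurwitz but have no common real eigenvector, we also find the exact growth rate under strictly feasible constraints on mode-dependent average dwell times and activation times.
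\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$, $m\geq2$, be real $2\times2$ matrices, Hurwitz unless otherwise stated, and consider the system
\begin{equation}\label{sys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x\in\R^2.
\end{equation}
The signal $\sigma:[0,\infty)\to\{1,\dots,m\}$ is right-continuous and has a finite number $N_\sigma(a,b)$ of switchings in each bounded interval $(a,b)$. Following Hespanha and Morse \cite{HM}, we say that it has \emph{average dwell time} $\tau\geq0$ and \emph{chatter bound} $N_0\geq1$ if
\begin{equation}\label{adt}
\tau\,(N_\sigma(a,b)-N_0)\leq b-a\qquad\text{for all }0\leq a<b.
\end{equation}
We ask for which $\tau$ the system is globally uniformly asymptotically stable ({\bf GUAS}, see Definition~\ref{d-stab}), whatever the chatter bound.

The value $\tau=0$ corresponds to arbitrary switching and is well understood. For two modes, Balde, Boscain and Mason \cite{BBM}, unifying \cite{Bo,BB}, obtained a classification in four cases, the last of which depends on the expansion factor $\RR$ of a \emph{worst trajectory}. Criteria for more modes are given in \cite{Fi,HoM,YXL,PM} and in the recent paper of Shevchenko and Liu \cite{SL}. The latter uses a weighted graph whose vertices include the rays on which two modes are collinear.

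For $\tau>0$, upper bounds on the critical average dwell time come from multiple Lyapunov functions \cite{HM}, from linear programming \cite{HT} and from cycle means on the graph of the modes \cite{Ka}. Della Rossa and Tanwani \cite{DT} characterized, by multiple Lyapunov norms, the estimates that grow exponentially with the number of switchings, and pointed out the difficulty of computing the critical value. To our knowledge, no explicit necessary and sufficient condition was available, even for two planar modes.

We give such conditions for all $m$ and all $\tau$. The usual worst trajectory picks the worst mode at each point, however many switchings this takes. We fix instead the list of modes and maximize over the durations. This adds no switching, and it moves every switching to a line on which two modes are collinear. The problem is thereby reduced to the cycles of finite graphs $G_s$, built on these lines for the shifted matrices $A_i+sI$. Four cases occur (see Theorem~\ref{t-main}).

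\begin{description}
\item[C1:] all cycles of $G_0$ are contracting and no convex combination of two modes is singular. The system is GUAS for every $\tau\geq0$.
\item[C2:] all cycles are contracting, but some such combination is singular. Asymptotic stability fails only for $\tau=0$.
\item[C3:] the worst cycles are periodic trajectories. The system is always stable, and it is GUAS exactly when $\tau$ is large enough to forbid all of them.
\item[C4:] some cycle is expanding. There is an explicit threshold $\tau_*$, above which the system is GUAS and below which it is unbounded for large $N_0$. At $\tau_*$ it is stable, and one of the graphs $G_s$ decides whether it is GUAS. With two modes it never is, while with three it can be.
\end{description}

For two modes the threshold is expressed through an extension of the invariant $\RR$ of \cite{BBM} (Corollary~\ref{c-two}). For rational modes, the stability properties under arbitrary switching turn out to be decidable (Corollary~\ref{c-dec}). Theorem~\ref{t-gen} treats unstable modes and more general constraints.

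For $\tau=0$ our condition for GUAS is another form of the criteria cited above; the new part of Theorem~\ref{t-main} is the range $\tau>0$. We do not revisit the quadratic Lyapunov functions discussed in \cite{BBM}. For one prescribed value of $N_0$, we determine the threshold only in the situation described at the end of Corollary~\ref{c-two}.

Section~\ref{s-stab} fixes the terminology. The invariants and the results are in Section~\ref{s-cond}. Sections~\ref{s-red} and~\ref{s-ext} contain the lemmas, and Section~\ref{s-proof} completes the proofs.

\subsection{Notions of stability}\label{s-stab}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\rho$ for the spectral radius. Let $\U(\tau,N_0)$ be the set of signals satisfying \eqref{adt}.

\begin{definition}\label{d-stab}
On a set $\U$ of signals, the system \eqref{sys} is
\begin{itemize}
\item {\bf unbounded} if some trajectory with $\sigma\in\U$ tends to infinity;
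\item {\bf uniformly stable} if there is $M$ such that $|x(t)|\leq M|x(0)|$ for all $t\geq0$ and all trajectories with $\sigma\in\U$;
\item {\bf GUAS} if, in addition, $x(t)\to0$ uniformly over $\sigma\in\U$ and $|x(0)|\leq1$.
\end{itemize}
It is {\bf $\tau$-stable} (resp.\ {\bf $\tau$-GUAS}) if it is uniformly stable (resp.\ GUAS) on $\U(\tau,N_0)$ for every $N_0$. It is {\bf $\tau$-unbounded} if it is unbounded on $\U(\tau,N_0)$ for some $N_0$.
\end{definition}

Trajectories with measurable signals are locally uniform limits of trajectories with piecewise constant ones. Hence $0$-stability and $0$-GUAS are the properties studied in \cite{BBM}.

A \emph{word} is a finite list $\omega=((i_1,t_1),\dots,(i_n,t_n))$ of \emph{letters}, with $i_k\in\{1,\dots,m\}$ and $t_k\geq0$. Consecutive indices may coincide. We denote by $n(\omega)$ the number of letters, by $T(\omega)$ the total duration, and by $n_i(\omega)$, $T_i(\omega)$ the same quantities for the letters of index $i$. For an $m$-tuple of matrices $B$ we set
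\[
\Pi_B(\omega)=e^{t_nB_{i_n}}\cdots e^{t_1B_{i_1}},\qquad B+s=(B_1+sI,\dots,B_m+sI).
\]
The restriction of a signal to $[a,b)$ is a word with $N_\sigma(a,b)+1$ letters.

More general constraints are described by a list $L=(L_1,\dots,L_r)$ of functions
\begin{equation}\label{forms}
L_k(\omega)=\sum_{i=1}^m\big(a_{ki}\,n_i(\omega)+b_{ki}\,T_i(\omega)\big),\qquad a_{ki}\geq0,\quad b_{ki}\in\R .
\end{equation}
We let $\U_L(N)$ be the set of signals whose restrictions to all intervals $[a,b)$ satisfy $L_k\leq N$ for every $k$. For $\tau>0$ and $L=\tau n-T$ one has $\U_L(\tau(N_0+1))=\U(\tau,N_0)$. Other examples are mode-dependent average dwell times \cite{ZZSL}, given by $L_i=\tau_in_i-T_i$, and bounds on the fraction of time spent in unstable modes, in the spirit of \cite{ZHYM}.

\begin{remark}\label{r-adm}\rm
Suppose that a signal is a concatenation of words taken from a finite set, and that the sums of each $L_k$ over consecutive words are bounded above. Then the signal belongs to $\U_L(N)$ for some $N$. Indeed, the two incomplete words at the ends of an interval contribute a bounded amount. Moreover, since $a_{ki}\geq0$, deleting letters of zero duration and merging neighbours of equal index does not increase $L_k$.
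\end{remark}

\section{Stability conditions under average dwell time}\label{s-cond}

We first introduce the invariants. As in \cite{BBM}, let
\[
\delta_X=(\tr X)^2-4\det X,\qquad \Gamma(X,Y)=\tfrac12\big(\tr X\tr Y-\tr(XY)\big).
\]
We also need the function
\[
h(z,\delta)=\begin{cases}
\frac{2}{\sqrt{-\delta}}\Big(\frac\pi2-\arctan\frac{z}{\sqrt{-\delta}}\Big)&\text{if }\delta<0,\\[2pt]
2/z&\text{if }\delta=0,\ z>0,\\[2pt]
\frac{2}{\sqrt\delta}\operatorname{artanh}\frac{\sqrt\delta}{z}&\text{if }\delta>0,\ z>\sqrt\delta,\\[2pt]
+\infty&\text{otherwise.}
\end{cases}
\]
On the open set where it is finite, $h$ equals $\int_z^\infty 2(u^2-\delta)^{-1}du$ and is therefore smooth.

\begin{definition}
Let $B$ be an $m$-tuple of real $2\times2$ matrices and let $Q_{ij}(x)=\det(B_ix,B_jx)$. The vertices of the graph $G(B)$ are the lines through the origin on which some form $Q_{ij}\not\equiv0$ vanishes. There is an edge with {\bf label} $i$ from a vertex $D$ to a vertex $D'\neq D$ if $e^{tB_i}D=D'$ for some $t>0$. The least such $t$ is the {\bf duration} of the edge. Its {\bf weight} is $w=\log|e^{tB_i}v|$, where $v\in D$ is a unit vector.
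\end{definition}

There are at most $m(m-1)$ vertices. If the unit vectors $v,v'$ span $D,D'$, then
\begin{equation}\label{edge}
t=h\Big(\tr B_i-2\,\frac{\det(B_iv,v')}{\det(v,v')},\ \delta_{B_i}\Big),\qquad
w=\frac{t\tr B_i}{2}+\frac12\log\frac{\det(v,B_iv)}{\det(v',B_iv')},
\end{equation}
where $t=\infty$ means that the edge is absent (see Section~\ref{s-red}).

A \emph{cycle} is a closed directed path without repeated vertices. Its weight and duration are the sums over its edges, and its \emph{mean} weight and duration are the averages. The labels and durations along a cycle form a word $\omega$, and the weight is the logarithm of the modulus of a real eigenvalue of $\Pi_B(\omega)$. Thus weights and durations of cycles do not depend on the coordinates.

Let $-\beta<0$ be the largest real part of an eigenvalue of $A_1,\dots,A_m$, and put $G_s=G(A+s)$ for $0\leq s\leq\beta$. For $0\leq s<\beta$ define
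\[
\mu(s)=\max\big(\{0\}\cup\{\text{mean weights of the cycles of }G_s\}\big).
\]
We shall see that $\mu$ is convex, nondecreasing and continuous. We set $\mu(\beta)=\lim_{s\uparrow\beta}\mu(s)\in[0,\infty]$.

With the terminology of max-plus algebra \cite{BCOQ}, a cycle of $G_s$ is \emph{critical} if its mean weight is $\mu(s)$. A \emph{critical class} is a connected component of the union of the critical cycles. We call a matrix a \emph{center} if its eigenvalues are nonzero and purely imaginary.

\begin{definition}
A critical class of $G_s$ is {\bf $\tau$-balanced} if it contains both
\begin{itemize}
\item a critical cycle of mean duration at most $\tau$, and
\item a critical cycle of mean duration at least $\tau$, or an edge with a label $i$ such that $A_i+sI$ is a center.
\end{itemize}
\end{definition}

When $m=2$ a single function is enough. For $0\leq s<\beta$ let $B_i=A_i+sI$, $d_i=\det B_i$, $\Gamma=\Gamma(B_1,B_2)$ and $\Delta=\Gamma^2-d_1d_2$. If $\Delta>0$, set
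\begin{align}
t_i(s)&=h\Big(\operatorname{sign}(\Gamma)\,\frac{d_i\tr B_{3-i}-\Gamma\tr B_i}{\sqrt\Delta},\ \delta_{B_i}\Big),\qquad i=1,2,\label{ti}\\
\RR(s)&=\frac{|\Gamma|+\sqrt\Delta}{\sqrt{d_1d_2}}\,\exp\frac{t_1(s)\tr B_1+t_2(s)\tr B_2}{2}.\label{Rs}
\end{align}
We put $\RR(s)=0$ if $\Delta\leq0$ or if some $t_i(s)$ is infinite. This extends the expansion factor of \cite{BBM} to shifted matrices and to negative $\Gamma$.

\subsection{Statement of the results}

\begin{theorem}\label{t-main}
Let $A_1,\dots,A_m$ be real $2\times2$ Hurwitz matrices. Exactly one of the following cases occurs.
\begin{description}
\item[C1] $G_0$ has no cycle of nonnegative weight, and $\Gamma(A_i,A_j)>-\sqrt{\det A_i\det A_j}$ for all $i,j$. Then the system is $\tau$-GUAS for every $\tau\geq0$.
\item[C2] $G_0$ has no cycle of nonnegative weight, and the above inequality fails for some $i,j$. Then the system is $\tau$-GUAS for every $\tau>0$. It is $0$-stable but not $0$-GUAS.
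\item[C3] The largest weight of a cycle of $G_0$ is zero. Let $\theta_0$ be the largest mean duration of a cycle of weight zero. Then the system is $\tau$-stable for every $\tau\geq0$, and it is $\tau$-GUAS if and only if $\tau>\theta_0$.
\item[C4] $G_0$ has a cycle of positive weight. Let
\[
\tau_*=\min_{0<s\leq\beta}\frac{\mu(s)}{s}\in(0,\infty),
\]
and let $s_*$ be the smallest minimizer. Then the system is $\tau$-GUAS for $\tau>\tau_*$ and $\tau$-unbounded for $\tau<\tau_*$. It is $\tau_*$-stable, and it is $\tau_*$-GUAS if and only if $G_{s_*}$ has no $\tau_*$-balanced critical class.
\end{description}
\end{theorem}

\begin{corollary}\label{c-two}
Let $m=2$. Case {\bf C3} occurs if and only if $\RR(0)=1$, and then $2\theta_0=t_1(0)+t_2(0)$. Case {\bf C4} occurs if and only if $\RR(0)>1$. In that case
\[
\tau_*=\inf_{0<s<\beta}\frac{\log\RR(s)}{2s},
\]
and the system is $\tau$-GUAS if $\tau>\tau_*$, $\tau$-stable but not $\tau$-GUAS if $\tau=\tau_*$, and $\tau$-unbounded if $\tau<\tau_*$.

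Suppose moreover that $s_*<\beta$, which is automatic when $-\beta$ is an eigenvalue of $A_1$ or $A_2$. Then $2\tau_*=t_1(s_*)+t_2(s_*)$, and the same trichotomy holds on $\U(\tau,N_0)$ for each single $N_0\geq2$.
\end{corollary}

Uniform stability under arbitrary switching is undecidable in high dimension \cite{SLL}, and the smallest dimension in which this happens is left open there. The next corollary shows that it is at least three.

\begin{corollary}\label{c-dec}
There is an algorithm which, given finitely many rational $2\times2$ Hurwitz matrices, finds which of {\bf C1}--{\bf C4} occurs. Uniform stability and GUAS under arbitrary switching are therefore decidable for such systems.
\end{corollary}

\noindent The comparison with \cite{SLL} is thus limited to Hurwitz modes: we do not treat the decidability of uniform stability when some mode is only marginally stable.

In our last result the modes need not be Hurwitz. Let $L$ be as in \eqref{forms} and assume that
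\begin{description}
\item[(H)] $A_1,\dots,A_m$ have no common real eigenvector, and some word $\omega$ satisfies $L_k(\omega)<0$ for all $k$.
\end{description}
For $\lambda\in\R$ and $\nu\in[0,\infty)^r$ put
\begin{equation}\label{Bc}
B_i=A_i-\Big(\lambda+\sum_k\nu_kb_{ki}\Big)I,\qquad c_i=\sum_k\nu_ka_{ki}.
\end{equation}
We call $(\lambda,\nu)$ \emph{feasible} if all $B_i$ are Hurwitz and each cycle of $G(B)$, with labels $i_1,\dots,i_n$, has weight at most $c_{i_1}+\dots+c_{i_n}$.

\begin{theorem}\label{t-gen}
Assume {\bf(H)} and let $\lambda_*$ be the infimum of $\lambda$ over the feasible pairs. Then $\lambda_*$ is the supremum of $\limsup_{t\to\infty}t^{-1}\log|x(t)|$ over the nonzero trajectories with signals in $\bigcup_N\U_L(N)$. The system is GUAS on every $\U_L(N)$ if $\lambda_*<0$, uniformly stable on every $\U_L(N)$ if $\lambda_*=0$, and unbounded on some $\U_L(N)$ if $\lambda_*>0$.
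\end{theorem}

\begin{remark}\rm
The following examples show the three kinds of behaviour in case {\bf C4}.

(a) Let $A_1=\left(\begin{smallmatrix}-1&a\\0&-1\end{smallmatrix}\right)$ and $A_2=A_1^T$, with $a>2$. Here $\log\rho(e^{tA_2}e^{tA_1})=2\operatorname{arsinh}(at/2)-2t$ is positive for small $t>0$, so {\bf C4} occurs. By Corollary~\ref{c-two} and symmetry, $t_1(s_*)=t_2(s_*)=\tau_*$, and the critical cycle gives $\rho(e^{\tau_*A_2}e^{\tau_*A_1})=1$. Thus $\tau_*$ is the positive root of $2\sinh\tau=a\tau$.

(b) Let $A_1=\left(\begin{smallmatrix}-0.1&-1\\2&-0.1\end{smallmatrix}\right)$ and $A_2=\left(\begin{smallmatrix}-0.1&-2\\1&-0.1\end{smallmatrix}\right)$. Formulas \eqref{ti} and \eqref{Rs} give $t_i(s)\leq\pi/\sqrt8$, $\RR(0)>3/2$, and $\RR(s)\to2$ as $s\uparrow\beta=0.1$. Since $\tau_*\geq5\log(3/2)>\pi/\sqrt8$, we must have $s_*=\beta$. Hence $\tau_*=5\log2$.

(c) Add to the pair in (b) the mode $A_3=-0.05\,I$. By \eqref{sup} below, $\mu$ is unchanged on $[0,0.05]$. There $\mu'=(t_1+t_2)/2<\mu(s)/s$ (see the proof of Corollary~\ref{c-two}), so $s_*=0.05$. The graph $G_{s_*}$ is that of the pair. It has no edge labelled by a center, and its only critical cycle has mean duration less than $\tau_*$. This system is therefore $\tau_*$-GUAS, although it is $\tau$-unbounded for every $\tau<\tau_*$.
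\end{remark}

\section{Proof of the main results}

\subsection{Reduction to the collinearity lines}\label{s-red}

We begin by checking \eqref{edge}. Let $z$ be the first argument of $h$ in that formula and let $\delta=\delta_{B_i}$. In the basis $(v,v')$, the number $z$ is the second diagonal entry of $B_i$ minus the first. The first diagonal entry of $e^{tB_i}$ is therefore a positive multiple of
\[
\cosh(t\sqrt\delta/2)-z\,\frac{\sinh(t\sqrt\delta/2)}{\sqrt\delta},
\]
an entire function of $\delta$. It vanishes exactly when $e^{tB_i}D=D'$, and its first positive zero is $h(z,\delta)$. The formula for $w$ follows from $\det(e^{tB_i}v,B_ie^{tB_i}v)=e^{t\tr B_i}\det(v,B_iv)$.

Two elementary facts will be used repeatedly. First, if $B_i,B_j$ are invertible and not proportional, then $B_i^{-1}B_j$ is not scalar, so $Q_{ij}\not\equiv0$. Second, the edges of any finite path of $G(B)$ can be split into cycles and fewer than $m(m-1)$ further edges. For a closed path no further edges are needed.

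\begin{lemma}\label{l-key}
Let $B_1,\dots,B_m$ be Hurwitz, let $c_1,\dots,c_m\geq0$ and put $c(\omega)=\sum_ic_in_i(\omega)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Each cycle of $G(B)$ has weight at most $c(\omega)$, where $\omega$ is its word.
\item[(b)] There is $C$ such that $\|\Pi_B(\omega)\|\leq Ce^{c(\omega)}$ for every word $\omega$.
\item[(c)] $\rho(\Pi_B(\omega))\leq e^{c(\omega)}$ for every word $\omega$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{l-key}} Applying (b) to the powers of a word gives (c), and applying (c) to the word of a cycle gives (a).

Assume (a) and let $K=\sup_{i,\,t\geq0}\|e^{tB_i}\|$. Fix the indices $i_1,\dots,i_n$ of $\omega$. As a function of $(t_1,\dots,t_n)\in[0,\infty)^n$, the norm $\|\Pi_B(\omega)\|$ equals $1$ at the origin and tends to $0$ at infinity. It therefore has a maximum $M$. This is also the maximum over all words whose indices form a subsequence of $i_1,\dots,i_n$. Among these, choose a maximizer $\omega'=((j_1,u_1),\dots,(j_l,u_l))$ with the fewest letters. If $l\leq2$ then $M\leq K^2$, so let $l\geq3$.

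By minimality, all $u_k$ are positive. Moreover $B_{j_k}$ and $B_{j_{k+1}}$ are not proportional: the factor would be positive, and the two letters could be merged. Choose a unit vector $x_0$ and a unit row vector $p_l$ with $p_l\Pi_B(\omega')x_0=M$, and set
\[
x_k=e^{u_kB_{j_k}}x_{k-1},\qquad p_{k-1}=p_ke^{u_kB_{j_k}}.
\]
The derivatives of $p_l\Pi_B(\omega')x_0$ with respect to $u_k$ and $u_{k+1}$ vanish, that is,
\[
p_kB_{j_k}x_k=p_kB_{j_{k+1}}x_k=0,\qquad 1\leq k<l.
\]
Since $p_k\neq0$ and the dimension is two, $Q_{j_kj_{k+1}}(x_k)=0$. Hence each of $x_1,\dots,x_{l-1}$ spans a vertex of $G(B)$.

Let $2\leq k\leq l-1$. If $x_{k-1}$ and $x_k$ span the same line, then $x_{k-1}$ is an eigenvector of $e^{u_kB_{j_k}}$, so $|x_k|\leq|x_{k-1}|$. Otherwise their lines are joined by an edge with label $j_k$, duration $t\leq u_k$ and weight $w$. The vector $e^{tB_{j_k}}x_{k-1}$ is then an eigenvector of $e^{(u_k-t)B_{j_k}}$, so $|x_k|\leq e^w|x_{k-1}|$.

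These edges form a path, possibly empty, whose labels are a subsequence of $i_1,\dots,i_n$. If $W$ is its weight, then $M=|x_l|\leq K^2e^W$. Splitting the path into cycles and using (a) and $c_i\geq0$, we get $W\leq c(\omega)+W_0$, where $W_0$ depends only on $G(B)$. This proves (b). \eop

For $0\leq s<\beta$, the number $\mu(s)$ is the least $c\geq0$ such that (a) holds for $B=A+s$ and $c_1=\dots=c_m=c$. Lemma~\ref{l-key} thus gives
\begin{equation}\label{sup}
\mu(s)=\sup_{n(\omega)\geq1}\frac{\log\rho(\Pi_A(\omega))+sT(\omega)}{n(\omega)}
\end{equation}
(words of zero duration contribute the value $0$) and
\begin{equation}\label{est}
\|\Pi_{A+s}(\omega)\|\leq C_s\,e^{\mu(s)n(\omega)}\qquad\text{for every word }\omega.
\end{equation}
By \eqref{sup}, $\mu$ is a finite supremum of nondecreasing affine functions on $[0,\beta)$. It is therefore convex, nondecreasing and continuous. Whenever \eqref{est} holds, the trajectories with $\sigma\in\U(\tau,N_0)$, $\tau>0$, satisfy
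\begin{equation}\label{decay}
|x(t)|\leq C_s\,e^{\mu(s)(N_0+1)}\,e^{(\mu(s)/\tau-s)t}\,|x(0)|.
\end{equation}

The next lemma shows that estimates of this type lose nothing. It combines convex separation with a standard way of connecting products of an irreducible family (see for instance \cite{Fe}).

\begin{lemma}\label{l-alt}
Assume {\bf(H)}, the modes being not necessarily Hurwitz. Then one of the following holds.
\begin{enumerate}
\item[(i)] For some $N$ and $\eps>0$, a trajectory with signal in $\U_L(N)$ satisfies $|x(t)|\geq e^{\eps t}$ for all $t\geq0$.
\item[(ii)] There are $\nu\in[0,\infty)^r$ and $C$ such that $\|\Pi_A(\omega)\|\leq Ce^{\nu\cdot L(\omega)}$ for every word $\omega$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{l-alt}} Take $\eta>0$ so small that $e^{\eta A_i}$ and $A_i$ have the same eigenvectors for every $i$. Call \emph{connectors} the one-letter words $\xi=(i,t)$ with $t\in\{0,\eta\}$, and let $H$ bound all $|L_k(\xi)|$. By {\bf(H)}, for $x\neq0$ the vectors $\Pi_A(\xi)x$ span $\R^2$. By compactness there is $\gamma>0$ such that, for every matrix $X$ and vector $x$,
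\begin{equation}\label{conn}
\max_\xi|X\,\Pi_A(\xi)\,x|\geq\gamma\,\|X\|\,|x|.
\end{equation}
Associate with each word the vector
\[
F(\omega)=\big(\log(\gamma\|\Pi_A(\omega)\|),\ -L_1(\omega)-H,\ \dots,\ -L_r(\omega)-H\big).
\]

Suppose that the convex hull of these vectors meets the open positive orthant. Taking rational coefficients, we find words $\omega_1,\dots,\omega_l$, possibly repeated, such that $\sum_jF(\omega_j)$ has positive entries. Run through this list cyclically. Before each $\omega_j$, insert the connector given by \eqref{conn} for $X=\Pi_A(\omega_j)$ and the current state. Each round multiplies $|x|$ by at least a fixed factor greater than $1$, and its duration is bounded above and away from zero. Each round also has $L_k<0$ for all $k$. By Remark~\ref{r-adm}, (i) holds for a large enough $|x(0)|$.

Otherwise, by separation, there is a nonzero $(\nu_0,\nu)\in[0,\infty)^{r+1}$ such that
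\[
\nu_0\log(\gamma\|\Pi_A(\omega)\|)\leq\sum_k\nu_k\,(L_k(\omega)+H)\qquad\text{for every }\omega.
\]
High powers of the word in {\bf(H)} show that $\nu_0\neq0$. Dividing by $\nu_0$ gives (ii). \eop

\subsection{Extremal sequences}\label{s-ext}

To handle the critical values of $\tau$, we assume throughout this section that
\begin{equation}\label{star}
\tau>0,\qquad 0\leq s\leq\beta,\qquad \mu(s)=s\tau,\qquad\text{and \eqref{est} holds.}
\end{equation}
Write $B=A+s$ and $\mu=\mu(s)$, and call $E(\omega)=T(\omega)-\tau n(\omega)$ the \emph{excess} of a word. We use the norm of Rota and Strang \cite{RS},
\[
V(x)=\sup_\omega e^{-\mu n(\omega)}|\Pi_B(\omega)x|,
\]
where the empty word is allowed. It is finite by \eqref{est}, and
\begin{equation}\label{V}
V(e^{tB_i}x)\leq e^\mu V(x)\qquad\text{for all }t\geq0\text{ and all }i.
\end{equation}
An edge of $G_s$ is \emph{tight} if equality holds in \eqref{V} for its label, its duration and $x$ on its initial line. Multiplying these inequalities along a cycle, we see that a cycle is critical if and only if all its edges are tight.

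An \emph{extremal sequence} consists of letters $(i_k,t_k)_{k\geq1}$ and vectors $(y_k)_{k\geq0}$ with
\begin{equation}\label{ext}
y_k=e^{-\mu}e^{t_kB_{i_k}}y_{k-1}
\end{equation}
and $V(y_k)=1$ for all $k$. If $s=0$ we require in addition that all $t_k$ be positive and that consecutive matrices be not proportional.

\begin{lemma}\label{l-rigid}
In an extremal sequence every $B_{i_k}$ is invertible. For $k\geq2$ there is a tight edge with label $i_k$ from $\R y_{k-1}$ to $\R y_k$. Its duration is at most $t_k$, with equality if $B_{i_k}$ is not a center.
\end{lemma}

\pf{Lemma~\ref{l-rigid}} The eigenvalues of each $B_i$ have nonpositive real parts, so an invertible $B_i$ is either Hurwitz or a center. For each $k$ choose a row vector $p_k$ with $p_ky_k=1$ and $p_kx\leq V(x)$ for all $x$.

We first show that $t_k>0$, that $B_{i_k}$ is invertible and that consecutive matrices are not proportional. Only the case $s>0$, in which $\mu>0$, needs an argument. The function $g(t)=e^{-\mu}p_ke^{tB_{i_k}}y_{k-1}$ satisfies $g\leq1=g(t_k)$ on $[0,\infty)$, and $g(0)\leq e^{-\mu}<1$. Hence $t_k>0$ and $g'(t_k)=0$. If $B_{i_k}$ were singular, the Cayley--Hamilton theorem would give $g''=(\tr B_{i_k})g'$, and $g$ would be constant, which is false.

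Suppose next that $B_{i_{k+1}}=\kappa B_{i_k}$. Then either $\kappa>0$, or both matrices are centers and have periodic flows. In both cases $e^{t_{k+1}B_{i_{k+1}}}e^{t_kB_{i_k}}=e^{tB_{i_k}}$ for some $t\geq0$. By \eqref{V}, $V(y_{k+1})\leq e^{-\mu}<1$, a contradiction.

For any $s$, the function
\[
(t,t')\longmapsto e^{-2\mu}p_{k+1}e^{t'B_{i_{k+1}}}e^{tB_{i_k}}y_{k-1}
\]
is at most $1$ on $[0,\infty)^2$ and equals $1$ at the interior point $(t_k,t_{k+1})$. Hence the nonzero row $p_{k+1}e^{t_{k+1}B_{i_{k+1}}}$ annihilates both $B_{i_k}y_k$ and $B_{i_{k+1}}y_k$. It follows that $\R y_k$ is a vertex for every $k\geq1$.

The lines $\R y_{k-1}$ and $\R y_k$ are distinct. Otherwise $e^{t_kB_{i_k}}$ would have an eigenvalue of modulus $e^\mu$, whereas its spectral radius is at most $1$, and less than $1$ if $s=0$. For $k\geq2$ these lines are thus joined by an edge with label $i_k$ and duration $t\leq t_k$. The vector $x=e^{tB_{i_k}}y_{k-1}$ is an eigenvector of $e^{(t_k-t)B_{i_k}}$, with an eigenvalue $\zeta$ such that $|\zeta|\leq1$. Since $|\zeta|V(x)=e^\mu$ and $V(x)\leq e^\mu$, the edge is tight and $|\zeta|=1$. If $B_{i_k}$ is Hurwitz, this forces $t=t_k$. \eop

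\begin{lemma}\label{l-crit}
Under \eqref{star} the system is $\tau$-stable. If $s=0$, it fails to be $\tau$-GUAS if and only if $G_0$ has a critical cycle of mean duration at least $\tau$. If $s>0$, it fails to be $\tau$-GUAS if and only if $G_s$ has a $\tau$-balanced critical class.
\end{lemma}

\pf{Lemma~\ref{l-crit}} Stability follows from \eqref{decay}.

\emph{Sufficiency.} If $\omega$ is the word of a closed path of tight edges starting at $D$, then
\begin{equation}\label{loop}
\Pi_A(\omega)x=\pm e^{-sE(\omega)}x\qquad\text{for }x\in D.
\end{equation}
Consider a critical cycle with $E\geq0$ if $s=0$, or with $E=0$ if $s>0$. Repeating it gives a periodic trajectory, whose signal lies in some $\U(\tau,N_0)$ by Remark~\ref{r-adm}.

There remains the case of $s>0$ and a balanced class containing no such cycle. The class is strongly connected, being a connected union of directed cycles. It contains a cycle with $E<0$. It also contains a cycle with $E>0$ or an edge labelled by a center. The duration of such an edge can be increased by any multiple of the period of the center without affecting \eqref{loop}.

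Fix a vertex $D$ of the class. By running around these cycles many times, or by lengthening that edge, we obtain words $\omega_-,\omega_+$ that satisfy \eqref{loop} at $D$ and have $E(\omega_-)<0<E(\omega_+)$. Concatenate copies of them, choosing $\omega_+$ exactly when the accumulated excess is negative. The accumulated excess stays bounded, so the signal lies in some $\U(\tau,N_0)$. By \eqref{loop}, the nonzero trajectories starting on $D$ do not tend to zero.

\emph{Necessity.} Suppose that the system is not GUAS on $\U(\tau,N_0)$, and let $M$ be its constant of uniform stability. There are $\eps>0$, times $R_j\to\infty$ and trajectories $x^j$ with $|x^j(0)|=1$ and $|x^j(R_j)|\geq\eps$. As $\U(\tau,N_0)$ is invariant under time shifts, $\eps/M\leq|x^j|\leq M$ on $[0,R_j]$. The modes are Hurwitz, so the subintervals of $[0,R_j]$ without switchings have uniformly bounded length.

A diagonal extraction now gives letters $(i_k,t_k)_{k\geq1}$, with bounded $t_k$, and vectors $x_k=e^{t_kA_{i_k}}x_{k-1}$ with $\eps/M\leq|x_k|\leq M$. By \eqref{adt} and \eqref{est}, every block $\omega$ of consecutive letters satisfies
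\begin{equation}\label{blocks}
E(\omega)\geq-\tau(N_0+1),\qquad \eps/M^2\leq C_se^{-sE(\omega)}.
\end{equation}
Let $E_k$ be the excess of the first $k$ letters. The vectors $y_k=e^{sE_k}x_k$ satisfy \eqref{ext} and are bounded away from zero. By \eqref{V}, $V(y_k)$ decreases to a positive limit. Shift the index by $j\to\infty$, extract again and rescale. This gives a sequence satisfying \eqref{ext}, \eqref{blocks} and $V(y_k)=1$ for all $k$.

If $s>0$, this sequence is extremal, and $(t_1+\dots+t_n)/n\to\tau$ by \eqref{blocks}.

If $s=0$, then $\sum_kt_k=\infty$ by \eqref{blocks}. Delete the letters of zero duration. Each maximal run of proportional matrices is finite, since $y_k$ does not tend to zero. Replace it by a single letter with the same product, using the matrix of least norm in the run. This neither decreases the duration nor increases the number of letters. We obtain an extremal sequence with $\liminf_n(t_1+\dots+t_n)/n\geq\tau$.

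In both cases Lemma~\ref{l-rigid} provides an infinite path of tight edges. After an initial segment, it uses only edges that occur infinitely often. These lie on one closed path of tight edges, hence in one critical class. Let $\theta_-$ and $\theta_+$ be the least and the greatest mean duration of a critical cycle of this class. Splitting long pieces of the path into cycles shows that all limit points of the average duration of its edges lie in $[\theta_-,\theta_+]$.

The durations of the edges are at most the $t_k$, so $\theta_-\leq\tau$ when $s>0$. If the class has no edge labelled by a center, as is always the case for $s=0$, the durations equal the $t_k$, and so $\theta_+\geq\tau$. \eop

\subsection{Proof of the theorems and of the corollaries}\label{s-proof}

In cases {\bf C1}--{\bf C3} we have $\mu(0)=0$. The system is then $0$-stable by \eqref{est}, and \eqref{star} holds with $s=0$ for every $\tau>0$.

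\pf{C1 and C2} There is no critical cycle in $G_0$, so the system is $\tau$-GUAS for all $\tau>0$ by Lemma~\ref{l-crit}. For $\tau=0$ we use, as in \cite{BBM}, the identity
\[
\det(uA_i+(1-u)A_j)=u^2\det A_i+2u(1-u)\Gamma(A_i,A_j)+(1-u)^2\det A_j .
\]
The right-hand side is positive on $[0,1]$ if and only if $\Gamma(A_i,A_j)>-\sqrt{\det A_i\det A_j}$.

In case {\bf C2}, some convex combination $\bar A=uA_i+(1-u)A_j$ is therefore singular. For every $t$, the matrices $(e^{tuA_i/k}e^{t(1-u)A_j/k})^k$ converge to $e^{t\bar A}$, whose norm is at least $1$. Hence the system is not $0$-GUAS.

In case {\bf C1} it is enough, by \eqref{est}, to find $s\in(0,\beta)$ with $\mu(s)=0$. Suppose that there is none. Taking cycles of positive weight, we find $s_l\downarrow0$, words $\omega_l$ with at most $m(m-1)$ letters and unit vectors $v_l$ such that
\[
\Pi_{A+s_l}(\omega_l)v_l=g_lv_l,\qquad g_l\in\R,\quad|g_l|>1 .
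\]
The durations $T(\omega_l)$ are bounded, because the flows of $A_i+s_lI$ decay exponentially, uniformly in $l$. We may thus assume that $\omega_l$ converges to a word $\omega$ and that $v_l\to v$.

If $T(\omega)>0$, the periodic repetition of $\omega$ belongs to some $\U(\tau,N_0)$ with $\tau>0$. As $\rho(\Pi_A(\omega))\geq1$, this contradicts $\tau$-GUAS. So $T(\omega_l)\to0$, and $g_l>1$ for large $l$. Along a subsequence, $(\Pi_{A+s_l}(\omega_l)-I)/T(\omega_l)$ converges to a convex combination $\bar A$ of the modes, and $\bar Av\in[0,\infty)v$.

The polygon $\operatorname{conv}\{A_1v,\dots,A_mv\}$ therefore meets the half-line $[0,\infty)v$. Its farthest point on this half-line lies on a segment $[A_iv,A_jv]$. Some convex combination of $A_i$ and $A_j$ then has a nonnegative eigenvalue and a negative trace, hence a nonpositive determinant. This is excluded in case {\bf C1}. \eop

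\pf{C3} For $\tau>0$ the statement is Lemma~\ref{l-crit} with $s=0$. Since $\theta_0>0$ and the system is not $\theta_0$-GUAS, it is not $0$-GUAS either. \eop

\pf{C4} Now $\mu(0)>0$. The function $\mu(s)/s$ is continuous from $(0,\beta]$ to $(0,\infty]$, finite for $s<\beta$, and tends to infinity at $0$. So $\tau_*$ and $s_*$ are well defined. If $\tau>\tau_*$, there is $s<\beta$ with $\mu(s)<s\tau$, and \eqref{decay} shows that the system is $\tau$-GUAS.

The modes have no common real eigenvector. Otherwise they would be simultaneously triangular with negative diagonal entries, and \eqref{sup} would give $\mu(0)=0$. For $\tau>0$, assumption {\bf(H)} thus holds with $L=\tau n-T$. Alternative (ii) of Lemma~\ref{l-alt} then says that, for some $s\geq0$,
\begin{equation}\label{ii}
\|\Pi_{A+s}(\omega)\|\leq Ce^{s\tau n(\omega)}\qquad\text{for every }\omega.
\end{equation}
If \eqref{ii} holds, one-letter words show that $s\leq\beta$. Lemma~\ref{l-key} gives $\mu(s')\leq s\tau$ for all $s'\in[0,s]$ with $s'<\beta$, and hence $\mu(s)\leq s\tau$. As $\mu(0)>0$, this implies $s>0$ and $\tau\geq\tau_*$. Consequently alternative (i) holds for $0<\tau<\tau_*$. The system is $\tau$-unbounded for these values, and a fortiori for $\tau=0$.

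Let $\tau=\tau_*$. The exponent $\mu(s)/\tau-s$ in \eqref{decay} has infimum zero over $0<s<\beta$, which excludes (i). So \eqref{ii} holds, with $s$ a minimizer of $\mu(s)/s$. If $s_*=\beta$, then $s=\beta$, and \eqref{ii} is the estimate \eqref{est} at $s_*$. If $s_*<\beta$, that estimate is already known. In both cases \eqref{star} holds for $\tau_*$ and $s_*$, and Lemma~\ref{l-crit} completes the proof. \eop

\pf{Corollary~\ref{c-two}} Let $0\leq s<\beta$ and use the notation of \eqref{ti}. The form $Q_{12}$ vanishes exactly on the real eigenlines of $B_1^{-1}B_2$, whose eigenvalues are $(\Gamma\pm\sqrt\Delta)/d_1$. If $\Delta\leq0$, there is at most one vertex and no cycle.

If $\Delta>0$, there are two vertices $\R v$ and $\R v'$, with $B_2v=\kappa B_1v$ and $B_2v'=\kappa'B_1v'$. We name them so that $\kappa'/\kappa>1$. A cycle with two equal labels has negative weight, since the $B_i$ are Hurwitz. Consider the cycle that goes from $\R v$ to $\R v'$ with label $1$ and returns with label $2$. By \eqref{edge}, if it exists and has durations $t_1,t_2$, its weight is
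\[
\tfrac12\big(t_1\tr B_1+t_2\tr B_2\big)+\tfrac12\log\frac{\kappa'}{\kappa},\qquad\text{where}\quad\frac{\kappa'}{\kappa}=\frac{(|\Gamma|+\sqrt\Delta)^2}{d_1d_2}.
\]
For the cycle with the labels exchanged the logarithm changes sign, so its weight is negative.

Let $a,d$ be the diagonal entries of $B_1$ in the basis $(v,v')$. Then $a+d=\tr B_1$ and $\kappa a+\kappa'd=\tr B_2$, whence
\[
d-a=\frac{2\tr B_2-(\kappa+\kappa')\tr B_1}{\kappa'-\kappa}
=\operatorname{sign}(\Gamma)\,\frac{d_1\tr B_2-\Gamma\tr B_1}{\sqrt\Delta}.
\]
So $t_1=t_1(s)$, and $t_2=t_2(s)$ by exchanging the two modes. Thus at most one cycle has nonnegative weight, and that weight is $\log\RR(s)$. This identifies the cases {\bf C3} and {\bf C4} and gives the formulas for $\theta_0$ and $\tau_*$.

Assume {\bf C4}. Then $\mu=\frac12\log\RR$ is positive and smooth on $(0,\beta)$. Let $\omega_s$ be the word of the critical cycle and $\theta(s)=(t_1(s)+t_2(s))/2$. By \eqref{sup}, $\omega_s$ gives an affine minorant of $\mu$ with slope $\theta(s)$ that touches $\mu$ at $s$. Hence $\mu'=\theta$. By convexity and the definition of $s_*$,
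\begin{equation}\label{slope}
\theta(s)\leq\frac{\mu(s_*)-\mu(s)}{s_*-s}<\tau_*<\frac{\mu(s)}{s}\qquad\text{for }0<s<s_* .
\end{equation}

Suppose that $s_*<\beta$. Minimality gives $\theta(s_*)=\tau_*$. The periodic repetition of $\omega_s$ lies in $\U(\theta(s),2)$, because an interval containing $N\geq1$ of its switchings has length at least $2\theta(s)\lfloor(N-1)/2\rfloor$. Over one period it multiplies some vector by $\pm e^{2(\mu(s)-s\theta(s))}$. For $s=s_*$ we get a periodic trajectory with signal in $\U(\tau_*,2)$. For $\tau<\tau_*$, choose $s<s_*$ so close to $s_*$ that $\theta(s)>\tau$. By \eqref{slope} we get a trajectory tending to infinity with signal in $\U(\tau,2)$. Together with Theorem~\ref{t-main}, this proves the trichotomy for each $N_0\geq2$.

Suppose that $s_*=\beta$. By \eqref{slope}, along a sequence $s\uparrow\beta$ the words $\omega_s$ converge to a word $\omega$ with $T(\omega)\leq2\tau_*$. The matrix $\Pi_{A+\beta}(\omega)$ has an eigenvalue $\pm e^{2\mu(\beta)}$. Repeat $\omega$ periodically and solve \eqref{ext}, starting from a corresponding eigenvector with $V(y_0)=1$. Then $V(y_k)$ is nonincreasing and periodic, so the sequence is extremal.

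By Lemma~\ref{l-rigid}, both matrices $A_i+\beta I$ are invertible, so $-\beta$ is not an eigenvalue of $A_1$ or $A_2$. The same lemma gives a critical cycle with labels $1,2$ and mean duration at most $\tau_*$. One of the matrices $A_i+\beta I$ is not Hurwitz and is therefore a center. The class of this cycle is $\tau_*$-balanced, and the system is not $\tau_*$-GUAS. \eop

\pf{Corollary~\ref{c-dec}} The vertices of $G_0$ are spanned by unit vectors with real algebraic entries. The presence of an edge and the inequalities in {\bf C1} are decided by comparing real algebraic numbers. By \eqref{edge}, the weight of each of the finitely many cycles has the form $b_0+\sum_jb_j\log a_j$. Here $a_j\neq0$ and $b_j$ are computable complex algebraic numbers, and the determinations of the logarithms are specified. By Baker's theorem \cite[Theorem 3.1]{Ba}, such a number either is zero or exceeds in modulus a positive bound effectively computable from these data. Its sign can thus be found by a numerical evaluation of prescribed accuracy. \eop

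\pf{Theorem~\ref{t-gen}} With $B$ and $c$ as in \eqref{Bc}, the inequality in Lemma~\ref{l-key}(b) is the same as
\begin{equation}\label{gen}
\|\Pi_{A-\lambda}(\omega)\|\leq Ce^{\nu\cdot L(\omega)}\qquad\text{for every }\omega.
\end{equation}
If $(\lambda,\nu)$ is feasible, Lemma~\ref{l-key} therefore gives $|x(t)|\leq C_Ne^{\lambda t}|x(0)|$ on $\U_L(N)$. So no growth rate exceeds $\lambda_*$, and the system is GUAS on every $\U_L(N)$ if $\lambda_*<0$.

Conversely, if \eqref{gen} holds, then each $e^{tB_i}$ is bounded on $[0,\infty)$. For every $\eps>0$ the tuple $B-\eps$ is then Hurwitz and satisfies Lemma~\ref{l-key}(b). Hence $(\lambda+\eps,\nu)$ is feasible, and $\lambda\geq\lambda_*$.

For $\lambda<\lambda_*$, Lemma~\ref{l-alt} applied to $A-\lambda$ must therefore give alternative (i). This yields a trajectory of \eqref{sys} with $|x(t)|\geq e^{(\lambda+\eps)t}$ and signal in some $\U_L(N)$. The formula for the growth rate follows, and so does the statement for $\lambda_*>0$. If $\lambda_*=0$, alternative (i) is impossible for $A$, and (ii) gives uniform stability on every $\U_L(N)$. \eop

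\end{document}
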